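\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cp}{\operatorname{cap}}
\newenvironment{pf}{\noindent{\it Proof}\ }{\hfill$\blacksquare$\medskip}
\title{The Limits of Sign Structure in Dynkin's Isomorphism for Stationary Fields with Power-Law Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attaching signs to the paths of a Markov chain extends Dynkin's isomorphism and the related prediction formulas to Gaussian fields with diagonally dominant inverse covariance. We prove a converse for stationary fields on $\Z^d$ whose inverse covariance is summable and whose covariance decays like $|x|^{-\beta}\cos(\omega\cdot x)$ with $0<\beta<d$. Without diagonal dominance, none of these formulas holds for any random path, Markovian or not, with any real or complex weights bounded in mean. The weights needed in a box grow faster than every power of its side. This applies to the membrane model for $d\geq5$, to arbitrarily small perturbations of the free field for $d\geq3$, and to fractional time series.
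\end{abstract}

\section{Introduction}
Let $q:\Z^d\to\mathbb{R}$ be even and absolutely summable, and let $Q=((q(x-y)))_{x,y\in\Z^d}$. Suppose that $\psi(\xi)=-\sum_xq(x)\cos(\xi\cdot x)$ is non-negative and that $1/\psi$ is integrable on $[-\pi,\pi]^d$. Let $Z=\{Z_x\}_{x\in\Z^d}$ be the stationary zero mean Gaussian field with covariance
$$
\Sigma(x)=\E[Z_0Z_x]=\frac{1}{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\cos(\xi\cdot x)}{\psi(\xi)}\,d\xi .
$$
Then $-q*\Sigma=\delta_0$, so the covariance matrix is $-Q^{-1}$. We assume nothing about the signs of $q$.

When $Q$ generates a Markov chain, Dynkin \cite{dyn80,dyn84} describes the squares and the conditional laws of $Z$ through the paths of that chain. Khare \cite{khare} allows off-diagonal entries of both signs. He runs a killed chain with jump rates $|q(x-y)|$ and weights each path by the product of the signs of its jumps. This requires diagonal dominance:
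\begin{equation}\label{dd}
\sum_{x\neq0}|q(x)|\leq-q(0).
\end{equation}

Could a different choice of paths and weights remove this condition? To cover all such choices, we keep only the form of Khare's three identities, and require them only at the origin. Below, weights may be complex, $A$ is any finite subset of $\Z^d\setminus\{0\}$, and $Z_A=\{Z_a\}_{a\in A}$.
\begin{itemize}
\item[(a)] There are a random field $l\in[0,\infty)^{\Z^d}$ and an integrable weight $H$, with $(l,H)$ independent of $Z$, such that for every bounded measurable $f$,
$$
\E\left[Z_0^2\,f\left(\tfrac12Z_u^2,\ u\in\Z^d\right)\right]=\E\left[f\left(\tfrac12Z_u^2+l^u,\ u\in\Z^d\right)H\right].
$$
\item[(b)] There are a random sequence of points and weights $H^a$, with $\sup_a\E|H^a|<\infty$, such that for every $A$,
$$
\E[Z_0\mid Z_A]=\sum_{a\in A}\E\left[1_{\{\text{the sequence first enters $A$ at $a$}\}}H^a\right]Z_a .
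$$
\item[(c)] There are a random set $R\subset\Z^d$ and an integrable weight $H$ such that for every $A$,
\begin{equation}\label{var}
\operatorname{Var}(Z_0\mid Z_A)=\E\left[1_{\{R\cap A=\emptyset\}}H\right].
\end{equation}
\end{itemize}
No Markov property, symmetry or translation invariance is asked of these objects.

We answer the question for fields with long memory, by which we mean that for some $\omega\in\mathbb{R}^d$,
\begin{equation}\label{lm}
\Sigma(x)=\rho(x)\,\big(\cos(\omega\cdot x)+o(1)\big)\quad\text{as }|x|\to\infty .
\end{equation}
Here $\rho$ is positive and even, $\rho(x+y)/\rho(x)\to1$ for each fixed $y$, and $\rho(x)\asymp\rho_0(|x|)$ for a function $\rho_0$ that is regularly varying with index $-\beta$, where $0<\beta<d$. (The symbol $\asymp$ means that the ratio lies between two positive constants.) The basic case is $\Sigma(x)\sim c|x|^{-\beta}$. The cosine allows covariances that keep changing sign.

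\begin{thm}\label{main}
Let $Z$ be as above and satisfy (\ref{lm}). Then each of (a), (b), (c) is equivalent to (\ref{dd}), and also to the following property.
\begin{itemize}
\item[(d)] There are signs $s_x\in\{-1,1\}$ such that $((s_xs_yq(x-y)))$ generates a transient symmetric random walk whose Green function is the covariance of $\{s_xZ_x\}$.
\end{itemize}
\end{thm}

So in this class Khare's condition cannot be weakened, and signs produce nothing beyond Dynkin's own fields with some coordinates flipped.

The theorem follows from a lower bound. Let $\Lambda_L=\{-L,\dots,L\}^d\setminus\{0\}$, and let $N(L)$ be the least value of $\E|H|$ over all pairs $(R,H)$ that satisfy (\ref{var}) for every $A\subset\Lambda_L$.

\begin{thm}\label{cost}
Let $Z$ be as above and satisfy (\ref{lm}). If (\ref{dd}) holds, then $N(L)=\Sigma(0)$ for all $L$. If (\ref{dd}) fails, then
$$
N(L)/L^p\to\infty\quad\text{for every }p .
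$$
If (\ref{dd}) fails, $\omega=0$, and there is $\delta>0$ such that $\Sigma(x+y)/\Sigma(x)=1+O(|x|^{-\delta})$ for each fixed $y$, then $N(L)\geq\exp(L^c)$ for some $c>0$ and all large $L$.
\end{thm}

For example, let $\Delta$ be the lattice Laplacian in $d\geq3$ and let $Q=\Delta-\kappa\Delta^2$. Then $N(L)$ is constant for $\kappa=0$, and is eventually at least $\exp(L^c)$ for each $\kappa>0$. Section 5 treats this and other examples, and shows that Theorem \ref{main} is false for $\beta>d$.

\section{Preliminaries}
In the proofs we scale $q$ so that $\Sigma(0)=1$. We take $\rho_0$ positive and non-increasing, as we may by \cite[Theorem 1.5.3]{bgt}. The letters $c,C$ denote positive constants that may change from line to line. For finite $A$, the covariance matrix $\Sigma_A$ of $Z_A$ is invertible, because $1/\psi>0$. Put $V(A)=\operatorname{Var}(Z_0\mid Z_A)$.

By inclusion and exclusion, there is exactly one complex measure $\nu_L$ on the family of subsets of $\Lambda_L$ such that
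$$
\nu_L\{R:R\cap A=\emptyset\}=V(A)\quad\text{for all }A\subset\Lambda_L .
$$
It is real, and its total variation is $N(L)$. Indeed, any admissible pair $(R,H)$ gives $\nu_L(\cdot)=\E[1_{\{R\cap\Lambda_L\in\,\cdot\}}H]$. Conversely, we can draw $R$ from the normalized measure $|\nu_L|$ and take $H$ of constant modulus.

\begin{lem}\label{easy}
Property (a) implies (c), with the same weight $H$. Each of (b) and (c) implies $N(L)=O(L^d)$.
\end{lem}

\begin{pf}
In (a), take $f(w)=\exp(-\lambda\sum_{a\in A}w_a)$ on $[0,\infty)^{\Z^d}$ and divide by $\E f(Z^2/2)$. The left side becomes the variance of $Z_0$ given observations of $Z_A$ with independent errors of variance $1/\lambda$. The right side becomes $\E[H\exp(-\lambda\sum_{a\in A}l^a)]$. As $\lambda\to\infty$ we obtain (\ref{var}) with $R=\{u:l^u>0\}$. Clearly (c) gives $N(L)\leq\E|H|$.

Now assume (b). Let $\Omega_a$ be the event that $a$ is visited, and let $R_a$ be the set of points visited before the first visit to $a$. Multiply the formula in (b) by $Z_0$ and take expectations. For $A\subset\Lambda_L$ this gives
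$$
V(A)=1-\sum_{a\in\Lambda_L}\Sigma(a)\,\E\Big[1_{\Omega_a}H^a\big(1_{\{R_a\cap A=\emptyset\}}-1_{\{(R_a\cup\{a\})\cap A=\emptyset\}}\big)\Big].
$$
By the uniqueness of $\nu_L$, we get $N(L)\leq1+2\sum_{a\in\Lambda_L}\E|H^a|$.
\end{pf}

We also need a standard cone estimate for products of nearly equal matrices.

\begin{lem}\label{cone}
Let $G$ be a real square matrix for which $1$ is an algebraically simple eigenvalue and all other eigenvalues have modulus less than $1$. Let $a,a'$ be real vectors with $\lim_ka^TG^ka'>0$. There are $c,C,k_0$ with the following property. If $G_1,\dots,G_k$ lie within $\varepsilon\leq c$ of $G$, and $\tilde a,\tilde a'$ lie within $\varepsilon$ of $a,a'$, then
$$
\|G_1\cdots G_k\|\leq Ce^{C\varepsilon k},\qquad\text{and}\qquad\tilde a^TG_1\cdots G_k\tilde a'\geq ce^{-C\varepsilon k}\quad\text{if }k\geq k_0 .
$$
\end{lem}

\begin{pf}
Choose coordinates $(x,y)$ with $x\in\mathbb{R}$, and a norm $|x|+|y|$, such that $G(x,y)=(x,G'y)$ and $|G'y|\leq\gamma|y|$ for some $\gamma<1$. Each $G_i$ has norm $1+O(\varepsilon)$, which gives the first bound.

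Choose the sign of $x$ so that it is positive at $a'$. Then $a^T(x,0)=\kappa x$ with $\kappa>0$. Fix $\zeta$ larger than the ratio $|y|/x$ at $a'$. On the cone $|y|\leq\zeta x$, each $G_i$ multiplies $x$ by $1+O(\varepsilon)$ and changes the ratio to at most $\gamma|y|/x+O(\varepsilon)$. For small $\varepsilon$ the cone is therefore preserved, and it contains $\tilde a'$. After $k$ steps, $x\geq ce^{-C\varepsilon k}$ and $|y|/x\leq\gamma^k\zeta+O(\varepsilon)$. The second bound follows from $\tilde a^T(x,y)=x\,(\kappa+O(\varepsilon)+O(|y|/x))$.
\end{pf}

Finally, we use the classical bound for Laguerre polynomials \cite[(7.21.3)]{szego}:
\begin{equation}\label{lag}
\left|\sum_{k=0}^j\binom jk\frac{(-\lambda)^k}{k!}\right|\leq e^{\lambda/2},\qquad\lambda\geq0,\quad j=0,1,2,\dots
\end{equation}

\section{History}
The book of Marcus and Rosen \cite{mr} is the standard reference for Dynkin's isomorphism, and Ylvisaker \cite{ylv} applied the prediction formulas to design. Besides Khare's signs, there are extensions to non-symmetric chains by Le Jan \cite{lejan}, to complex weights by Lawler and Perlman \cite{lp}, and to vector bundles by Kassel and L\'evy \cite{kl}.

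Converses are known for positive weights. Eisenbaum observed that identities of the form (a) at all points, with positive weights, force the squared field to be infinitely divisible (see \cite{ros}). Griffiths \cite{gri}, Bapat \cite{bap}, and Eisenbaum and Kaspi \cite{ek} characterized such fields, and Marcus and Rosen \cite{mr08} treated squares with non-zero means. On the side of prediction, Jain, Seth and Tomar \cite{jst} recently showed that noisy measurements of a Gaussian vector always have diminishing returns exactly when sign changes make its inverse covariance an $M$-matrix. Section 4.2 is a statement of this type, and (\ref{pair}) is a two-point Schur complement calculation like theirs. These results do not exclude signed weights, as Khare's fields show.

For signed weights, the negative results that we know concern one prescribed measure on paths. Malioutov, Johnson and Willsky \cite{mjw} characterize absolute convergence of the usual expansion of a covariance in walks. Its divergence does not decide (a), (b) or (c), since walks with the same range can cancel. Hochberg \cite{hoch} studies a signed measure of unbounded variation attached to higher order heat equations. Bolthausen, Cipriani and Kurt \cite{bck} and Schweiger \cite{sch} name the lack of a random walk representation as a main difficulty for the pinned membrane model. We know of no earlier proof that excludes all representations of the form (\ref{var}).

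\section{Necessity of Diagonal Dominance}
Assume (\ref{lm}) throughout this section. A {\bf pattern} is a finite set $F\subset\Z^d$ together with a function $g$ from the subsets of $F$ to $[0,1]$ such that $g(\emptyset)=0$. It has a unique expansion
$$
g(J)=\sum_{A\subset F}c_A1_{\{J\cap A=\emptyset\}},\qquad\text{and}\quad\sum_{A\subset F}c_A=0 .
$$
Define
$$
\Cp(A)=\sum_{u,v\in A}\Sigma_A^{-1}(u,v)\cos(\omega\cdot(u-v)),\qquad\tau(g)=-\sum_{A\subset F}c_A\Cp(A).
$$
We call the pattern {\bf negative} if $\tau(g)<0$.

If $Q$ generates a random walk and $\omega=0$, then $\Cp$ is the usual capacity. In that case $\tau(g)$ is the integral of $g(\text{range}\cap F)$ against Sznitman's interlacement measure \cite{szn}, so it measures how often a long path displays the pattern. In general, a negative pattern would have to appear with negative frequency along long paths. Long memory gives such paths polynomially small mass, and we show that this is enough to force very large cancellations. We then show that a negative pattern exists whenever (\ref{dd}) fails.

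\subsection{The lower bound}
\begin{lem}\label{blow}
If a negative pattern exists, then $N(L)/L^p\to\infty$ for every $p$. If also $\omega=0$ and the ratio condition of Theorem \ref{cost} holds, then $N(L)\geq\exp(L^c)$ for large $L$.
\end{lem}

\begin{pf}
Constants may depend on the field and the pattern, but not on $L$ or on the integers $j,k$ below. We take $L$ large.

\smallskip\noindent{\it Step 1: a dominant negative eigenvalue.}
For $A\subset F$, let $P_A$ be $-\Sigma_A^{-1}$, extended by zeros to an $F\times F$ matrix. Let $U$ be the $F\times2$ matrix with rows $(\cos(\omega\cdot u),\sin(\omega\cdot u))$, and set
$$
T=\sum_{A\subset F}c_AP_A,\qquad M=U^TTU,\qquad h=(1,0)^T .
$$
The symmetric $2\times2$ matrix $M$ has trace $\tau(g)<0$. We may assume that its eigenvalues are distinct. Otherwise, replace $g$ by a convex combination of $g$ and $1_{\{u\in J\}}$, with small weight on the latter, whose matrix has rank one. The eigenvalues $\mu<\mu'$ then satisfy $\mu<0$ and $|\mu'|<|\mu|$.

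Let $\mathbf e$ be a unit eigenvector for $\mu$. We may also assume that $\mathbf e\cdot h\neq0$. Otherwise the second column of $U$ is non-zero, so $\sin(\omega\cdot u)\neq0$ for some $u$. Translating the pattern by $u$ leaves $T$ unchanged and rotates $\mathbf e$ through the angle $\omega\cdot u$.

The non-zero eigenvalues of $TUU^T$ are those of $M$, with the same multiplicities. Hence Lemma \ref{cone} applies to
\begin{equation}\label{G}
G=TUU^T/\mu,\qquad a=Uh,\qquad a'=TUh/\mu,
\end{equation}
because $a^TG^{k-1}a'=h^T(M/\mu)^kh\to(\mathbf e\cdot h)^2>0$.

\smallskip\noindent{\it Step 2: sparse copies of the pattern.}
Put
$$
\sigma=\frac{d-\beta}{2d},\quad\eta=\frac{\sigma\beta}{8},\quad m=\lfloor L^{(\beta+\eta)/d}\rfloor,\quad n=m^d,\quad b=\left\lfloor\frac{L}{3m}\right\rfloor,\quad\theta=n\rho_0(L).
$$
Then $\theta=L^{\eta+o(1)}$, and $b\geq L^c$ because $\beta+\eta<d$. For each $i\in\{m+1,\dots,2m\}^d$, choose a lattice point $t$ within distance $b/4$ of $bi$ for which $\omega\cdot t$ is closest to $2\pi\Z$. Let $\T$ be the set of these $n$ points. The sets $t+F$, $t\in\T$, are disjoint subsets of $\Lambda_L$. As $b\to\infty$, the set $\{\omega\cdot x:|x|\leq b/4\}$ becomes dense in the compact group generated by $\omega\cdot\Z^d$ modulo $2\pi$. So $\omega\cdot t\to0$ modulo $2\pi$, uniformly over $\T$.

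Let $\Sigma_{st}$ be the cross-covariance matrix of $Z_{s+F}$ and $Z_{t+F}$, and let $\Sigma_{t0}=\Sigma_{0t}^T$ be that of $Z_{t+F}$ and $Z_0$. On $\T\cup\{0\}$, put $w(s,t)=\rho(s-t)$ for $s\neq t$, and $w(t,t)=\rho_0(b)$. By (\ref{lm}), there is a positive $\varepsilon=\varepsilon(L)\to0$ such that for distinct $s,t\in\T$,
\begin{equation}\label{far}
\left\|\frac{\Sigma_{st}}{w(s,t)}-UU^T\right\|\leq\varepsilon,\qquad\left\|\frac{\Sigma_{t0}}{w(t,0)}-Uh\right\|\leq\varepsilon .
\end{equation}
Under the additional hypotheses of the lemma, we can take $\rho(x)=\Sigma(x)$ for large $x$, and $\varepsilon=Cb^{-\delta}$.

We have $w(s,t)\asymp\rho_0(b+|s-t|)$. In particular $w(s,t)\geq c\rho_0(L)$, and $w(t,0)\leq C\rho_0(L)$ for $t\in\T$. Since one of $|s-t|$ and $|t-u|$ is at least $|s-u|/2$, we also have the ``3G inequality'' familiar from potential theory,
\begin{equation}\label{3g}
w(s,t)\,w(t,u)\leq Cw(s,u)\,\big(w(s,t)+w(t,u)\big).
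\end{equation}
The $j$-th nearest point $t\in\T$ to $s$ satisfies $b+|s-t|\geq cbj^{1/d}$. Potter's bound \cite[Theorem 1.5.6]{bgt} gives $\rho_0(x)\leq C\rho_0(L)(L/x)^{(\beta+d)/2}$ for $b\leq x\leq CL$. Hence for $I\subset\T$ with $|I|=k$, and $s\in\T\cup\{0\}$,
\begin{equation}\label{row}
\sum_{t\in I}w(s,t)\leq C\rho_0(L)\sum_{j=1}^k(n/j)^{1-\sigma}\leq C\theta\,(k/n)^\sigma .
\end{equation}
If $k\leq\sqrt n$, the right side is at most $r:=L^{-2\eta}$.

\smallskip\noindent{\it Step 3: an expansion for $k$ copies.}
Put $g_t(R)=g((R-t)\cap F)$. For $I\subset\T$, let
\begin{equation}\label{W}
W(I)=\int\prod_{t\in I}g_t\,d\nu_L=\sum_{(A_t)_{t\in I}}\Big(\prod_{t\in I}c_{A_t}\Big)\,V\Big(\bigcup_{t\in I}(t+A_t)\Big),
\end{equation}
where each $A_t$ runs over the subsets of $F$. Let $1\leq k=|I|\leq\sqrt n$. Expanding the inverse covariance matrix around its diagonal blocks gives
$$
V\Big(\bigcup_{t\in I}(t+A_t)\Big)=1+\sum_{p\geq1}\ \sum_{\substack{t_1,\dots,t_p\in I\\t_i\neq t_{i+1}}}\Sigma_{0t_1}P_{A_{t_1}}\Sigma_{t_1t_2}P_{A_{t_2}}\cdots P_{A_{t_p}}\Sigma_{t_p0}.
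$$
The series converges absolutely because $r\to0$. Insert it into (\ref{W}). Since $\sum c_A=0$, only sequences that contain every point of $I$ contribute. If $t$ occurs exactly once, the sum over $A_t$ replaces $P_{A_t}$ by $T$.

Call $w(0,t_1)w(t_1,t_2)\cdots w(t_p,0)$ the weight of a sequence, and let $D(I)$ be the total weight of the $k!$ orderings of $I$. Let $W_0(I)$ be the contribution of these orderings to $W(I)$. By (\ref{far}), each contributes its weight times $\mu^k\tilde a^TG_1\cdots G_{k-1}\tilde a'$, where the factors lie within $O(\varepsilon)$ of those in (\ref{G}). Lemma \ref{cone} gives
\begin{equation}\label{W0}
|W_0(I)|\leq C^kD(I),\qquad(-1)^kW_0(I)\geq c|\mu|^ke^{-C_1\varepsilon k}D(I)\quad\text{if }k>k_0 .
\end{equation}

Now take a contributing sequence of length $k+j$, with $j\geq1$. At most $j$ points occur more than once, and they occupy at most $2j$ positions. The points that occur once number between $k-j$ and $k$, and they form at most $2j+1$ runs of consecutive positions. Fix $A_t$ at the repeated points, apply the norm bound of Lemma \ref{cone} to each run, and then sum over those $A_t$. The contribution of the sequence has modulus at most $C^j|\mu|^ke^{C_1\varepsilon k}$ times its weight, where we enlarge $C_1$ if necessary.

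To sum the weights, we allow equal consecutive entries. There are $\binom{k+j-1}{j}$ choices for the set of positions that are not first occurrences. Fix one choice, and delete these positions one at a time. By (\ref{3g}) and (\ref{row}), summing over a deleted entry with neighbours $s$ and $u$ gives
$$
\sum_{t\in I}w(s,t)\,w(t,u)\leq Cr\,w(s,u).
$$
After $j$ deletions an ordering of $I$ remains. The total weight is thus at most $\binom{k+j-1}{j}(Cr)^jD(I)$. Summing over $j\geq1$,
\begin{equation}\label{err}
|W(I)-W_0(I)|\leq|\mu|^ke^{C_1\varepsilon k}\big((1-Cr)^{-k}-1\big)D(I).
\end{equation}

\smallskip\noindent{\it Step 4: alternating moments.}
Let $S_k=\sum_{I\subset\T,\,|I|=k}W(I)$, so that $S_0=1$. Put
$$
k_1=\left\lfloor\min\left(L^{\eta/2},\ \frac{\eta\log L}{2C_1\varepsilon}\right)\right\rfloor .
$$
Then $k_1\leq\sqrt n$ and $k_1/\log L\to\infty$. Also $k_1re^{2C_1\varepsilon k_1}\leq L^{-\eta/2}$. So for $k_0<k\leq k_1$, the error (\ref{err}) is at most half the lower bound in (\ref{W0}).

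For $1\leq k\leq\sqrt n$, we have
$$
\rho_0(L)(c\theta)^k\leq\sum_{|I|=k}D(I)\leq\rho_0(L)(C\theta)^k .
$$
For the lower bound, there are at least $(n/2)^k$ sequences of $k$ distinct points, and each has $k+1$ factors that are at least $c\rho_0(L)$. For the upper bound, use $w(t_k,0)\leq C\rho_0(L)$ and then (\ref{row}) with $I=\T$. We obtain constants $0<c_2\leq C_2$ such that
\begin{align}
(-1)^kS_k&\geq\rho_0(L)(c_2\theta)^k&&\text{for }k_0<k\leq k_1,\label{S1}\\
|S_k|&\leq\rho_0(L)(C_2\theta)^k&&\text{for }1\leq k\leq\sqrt n,\label{S2}\\
|S_k|&\leq(Cn)^k/k!&&\text{for all }k.\label{S3}
\end{align}
The last bound follows directly from (\ref{W}) and $0\leq V\leq1$.

\smallskip\noindent{\it Step 5: a bounded test function.}
For fixed $R$, let $X$ be a sum of independent Bernoulli variables with means $g_t(R)$, $t\in\T$. Then $\E\binom Xk=\sum_{|I|=k}\prod_{t\in I}g_t(R)$. Apply (\ref{lag}) with $j=X$, take expectations, and integrate against $\nu_L$:
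$$
\left|\sum_{k=0}^n\frac{(-\lambda)^k}{k!}S_k\right|\leq e^{\lambda/2}N(L).
$$
Choose $\lambda=k_1/(2eC_2\theta)$, which tends to $0$. We split the sum into four ranges.
\begin{itemize}
\item For $k>\sqrt n$, by (\ref{S3}), the $k$-th term has modulus at most $(C\lambda n/k^2)^k\leq2^{-k}$.
\item For $k_1<k\leq\sqrt n$, by (\ref{S2}), it has modulus at most $\rho_0(L)2^{-k}$.
\item The terms with $k\leq k_0$ have total modulus at most $1+C\rho_0(L)k_1^{k_0}$.
\item For $k_0<k\leq k_1$, all terms are positive by (\ref{S1}). Write $c_2\theta\lambda=c_3k_1$, where $0<c_3<1$ is a constant. The term with $k=\lfloor c_3k_1\rfloor$ is at least $\rho_0(L)k^k/k!\geq\rho_0(L)2^{k-1}$.
\end{itemize}
Since $\rho_0(L)=L^{-\beta+o(1)}$ and $k_1/\log L\to\infty$, it follows that $N(L)\geq e^{ck_1}$. This proves the first assertion. If $\varepsilon=Cb^{-\delta}$, then $k_1\geq L^c$, which proves the second.
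\end{pf}

\subsection{Fields without negative patterns}
We first restrict the frequency $\omega$. Let $\Gamma=\{x\in\Z^d:\omega\cdot x\in\pi\Z\}$.

\begin{lem}\label{freq}
If there is no negative pattern, then $2\omega\in\pi\Z^d$, and both $\Sigma$ and $q$ vanish outside $\Gamma$.
\end{lem}

\begin{pf}
We use the patterns $g(J)=1_{\{J=F\}}$, for which $c_A=(-1)^{|A|}$.

Suppose that a coordinate of $\omega$ is not a multiple of $\pi/2$. The subgroup of $\mathbb{R}/\pi\Z$ that it generates has at least three elements. If it has exactly four, set $p=4$ and $\gamma=\pi/4$. Otherwise it contains some $\gamma\in(\pi/4,\pi/2)$, and we set $p=3$. Let $x\to\infty$ along a sequence with $\omega\cdot x\to\gamma$ modulo $\pi$, and take $F=\{0,x,\dots,(p-1)x\}$.

The off-diagonal entries of $\Sigma_F$ are $O(\rho(x))$. Expand each $\Sigma_A^{-1}$ in a Neumann series around the identity. In the alternating sum over $A$, only walks that visit every point of $F$ survive. The shortest ones have $p-1$ steps and enter $\tau(g)$ with sign $-(-1)^p(-1)^{p-1}=1$. By (\ref{lm}),
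$$
\tau(g)=\sum_{(u_1,\dots,u_p)}\ \prod_{i=1}^{p-1}\rho(u_i-u_{i+1})\prod_{i=1}^{p}\cos(\omega\cdot(u_i-u_{i+1}))+o(\rho(x)^{p-1}).
$$
The sum is over the orderings of $F$, and $u_{p+1}=u_1$. Each factor $\rho(u_i-u_{i+1})$ is comparable to $\rho(x)$. The cyclic product of cosines depends only on $\omega\cdot x$ modulo $\pi$. For $p=3$ it tends to $\cos^2\gamma\cos2\gamma<0$. For $p=4$ it tends to $-1/4$ if the cycle is $(0,x,2x,3x)$, in either direction, and to $0$ otherwise. So $\tau(g)<0$ eventually, a contradiction. Hence $2\omega\in\pi\Z^d$.

If $x\notin\Gamma$, then $\cos(\omega\cdot x)=0$, and $F=\{0,x\}$ gives $\tau(g)=2-2/(1-\Sigma(x)^2)$. This forces $\Sigma(x)=0$. Therefore $1/\psi$, and with it $\psi$, is invariant under translation by $2\omega$. It follows that $q$ vanishes outside $\Gamma$.
\end{pf}

\begin{lem}\label{sign}
If there is no negative pattern, then (\ref{dd}) holds.
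\end{lem}

\begin{pf}
By Lemma \ref{freq}, it suffices to prove that $q(x)\cos(\omega\cdot x)\geq0$ for $x\in\Gamma\setminus\{0\}$. This gives $\sum_{x\neq0}|q(x)|=-q(0)-\psi(\omega)\leq-q(0)$.

Restrict the field to $\Gamma$, and multiply $Z_x$, $\Sigma(x)$ and $q(x)$ by the character $\cos(\omega\cdot x)=\pm1$, keeping the same names. Then $-q*\Sigma=\delta_0$ still holds, $\Sigma$ tends to $0$ at infinity, and $\Cp(A)=\mathbf1^T\Sigma_A^{-1}\mathbf1$. All points and sets below lie in $\Gamma$. Suppose, for a contradiction, that $q(u-v)<0$ for some $u\neq v$.

\smallskip\noindent{\it Step 1: a two-point pattern.}
Call a set symmetric if it is invariant under $y\mapsto\bar y=u+v-y$. This reflection preserves the covariance. Let $F$ be a finite symmetric set containing $u$ and $v$, and put $K^F=\Sigma_F^{-1}$ and $e^F=K^F\mathbf1$. Then $e^F_u=e^F_v$ and $K^F_{uu}=K^F_{vv}$. The Schur complement formula gives
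$$
\Cp(F)-\Cp(F\setminus J)=(e^F_J)^T(K^F_{JJ})^{-1}e^F_J,\qquad J\subset F .
$$
For the pattern $g(J)=1_{\{J=\{u,v\}\}}$ on $F$, we get
\begin{align}
\tau(g)&=\Cp(F\setminus\{u\})+\Cp(F\setminus\{v\})-\Cp(F\setminus\{u,v\})-\Cp(F)\nonumber\\
&=2(e^F_u)^2\left(\frac{1}{K^F_{uu}+K^F_{uv}}-\frac{1}{K^F_{uu}}\right).\label{pair}
\end{align}
Since there is no negative pattern,
\begin{equation}\label{zero}
K^F_{uv}>0\quad\text{implies}\quad e^F_u=e^F_v=0 .
\end{equation}

\smallskip\noindent{\it Step 2: sets with $K^F_{uv}>0$.}
If $q$ has finite support, then $e^F$ vanishes deep inside a large box, so boxes give no contradiction. We therefore leave open two channels from $u$ and $v$ to infinity. In this case, let $z$ maximize $z\cdot(u-v)$ over the support of $q$, and set
$$
B=\{u+jz:j\geq1\}\cup\{v-jz:j\geq1\}.
$$
Note that $z\cdot(u-v)\geq|u-v|^2>0$. By maximality,
\begin{equation}\label{ray}
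q(jz)=0\ \text{ for }j\geq2,\qquad q(u-v+jz)=0\ \text{ for }j\geq1 .
\end{equation}
If $q$ has infinite support, set $B=\emptyset$.

\begin{claim}\label{cl}
There is a finite symmetric set $F_0$, containing $u,v$ and disjoint from $B$, such that $K^F_{uv}>0$ for every finite symmetric $F$ with $F_0\subset F\subset\Gamma\setminus B$.
\end{claim}

To prove the claim, let $Y_x=-\sum_yq(x-y)Z_y$. Then $\E[Y_xZ_y]=1_{\{x=y\}}$ and $\E[Y_uY_v]=-q(u-v)>0$. The orthogonal projection of $Y_u$ on the span of $Z_F$ is $\sum_yK^F_{uy}Z_y$. So $K^F_{uv}$ is the inner product of the projections of $Y_u$ and $Y_v$. Let $\Pi$ be the projection on the orthogonal complement of $\{Z_y:y\notin B\}$ in the Gaussian space of the field. Along the net of finite symmetric sets increasing to $\Gamma\setminus B$,
$$
K^F_{uv}\to-q(u-v)-\E[(\Pi Y_u)(\Pi Y_v)].
$$
We check that the last expectation is zero. This is clear if $B=\emptyset$. Otherwise put $a_j=\E[Z_{u+jz}\,\Pi Z_{v-z}]$ for $j\geq0$. By (\ref{ray}), the expectation equals $q(z)^2a_1$. For $j\geq1$, the variable $Y_{u+jz}$ is orthogonal to $Z_{v-z}$ and to every $Z_y$ with $y\notin B$, and hence to $\Pi Z_{v-z}$. By (\ref{ray}) again,
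$$
q(z)(a_{j-1}+a_{j+1})+q(0)a_j=0\quad\text{for }j\geq1,\qquad a_0=0 .
$$
Thus $a_j^2-a_{j-1}a_{j+1}$ is constant and equal to $a_1^2$. But $a_j\to0$, because $Z_y\to0$ weakly in $L^2$ as $|y|\to\infty$. So $a_1=0$, which proves the claim.

\smallskip\noindent{\it Step 3: the contradiction.}
The function $\Phi(x)=\sum_{y\in F_0}\Sigma(x-y)e^{F_0}_y$ equals $1$ on $F_0$, is invariant under the reflection, and tends to $0$ at infinity. Therefore
$$
F=\{x\notin B:\Phi(x)=1\}
$$
is a finite symmetric set containing $F_0$, and $e^F$ is $e^{F_0}$ extended by zeros. Claim \ref{cl} and (\ref{zero}) give $e^F_u=e^F_v=0$. Define
$$
\varphi(x)=\sum_{y\in F}(K^F_{uy}+K^F_{vy})\,\Sigma(y-x).
$$
This function is invariant under the reflection, equals $1$ at $u$ and $v$, and vanishes on the rest of $F$. Moreover, $q*\varphi$ vanishes outside $F$.

Let $x$ satisfy $\Phi(x)\neq1$, and put $F'=F\cup\{x,\bar x\}$. The common value $\alpha$ of $e^{F'}$ at $x$ and $\bar x$ is not zero. Otherwise $e^{F'}$ would be $e^F$ extended by zeros, and the equation $\Sigma_{F'}e^{F'}=\mathbf1$ at $x$ would read $\Phi(x)=1$. Solving the rows of this equation indexed by $F$ gives
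$$
e^{F'}_u+e^{F'}_v=-\alpha\,|\{x,\bar x\}|\,\varphi(x).
$$
By (\ref{zero}), $\varphi(x)=0$ whenever $\Phi(x)\neq1$ and $K^{F'}_{uv}>0$. Both conditions hold for every $x\notin F\cup B$, by the definition of $F$ and Claim \ref{cl}. They also hold for all but finitely many $x\in B$, because $\Phi(x)\to0$ and $K^{F'}_{uv}\to K^F_{uv}$ as $|x|\to\infty$. Hence $\varphi$ is supported on $\{u,v\}$ and a finite part of $B$.

If $q$ has infinite support, then $\varphi=1_{\{u,v\}}$, so $q(x-u)+q(x-v)=0$ for $x\notin F$. Start at a distant point of the support of $q$, and move away from the origin in steps of $u-v$ or $v-u$. Along this half-line $|q|$ is constant and positive, which contradicts summability.

If $q$ has finite support, let $j\geq0$ be the largest integer with $\varphi(u+jz)\neq0$. By (\ref{ray}),
$$
(q*\varphi)(u+(j+1)z)=q(z)\,\varphi(u+jz)\neq0 .
$$
This is impossible, since $u+(j+1)z$ lies in $B$ and so is not in $F$.
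\end{pf}

\subsection{Proof of Theorems \ref{main} and \ref{cost}}
Suppose that (\ref{dd}) fails. Lemmas \ref{sign} and \ref{blow} give the lower bounds of Theorem \ref{cost}. By Lemma \ref{easy}, none of (a), (b), (c) holds. Nor does (d), since a generator is diagonally dominant.

Suppose that (\ref{dd}) holds. The set $\{x:\cos(\omega\cdot x)\geq1/2\}$ meets every ball of some fixed radius, so $\Sigma$ is not absolutely summable, by (\ref{lm}). By Wiener's theorem on reciprocals of absolutely convergent Fourier series, $\psi$ has a zero $\xi_0$. Then
$$
0=\psi(\xi_0)\geq\sum_{x\neq0}\big(|q(x)|-q(x)\cos(\xi_0\cdot x)\big)\geq0 .
$$
Thus (\ref{dd}) is an equality, and $e^{i\xi_0\cdot x}q(x)=|q(x)|$ for $x\neq0$. In particular $e^{i\xi_0\cdot x}=\pm1$ on the subgroup $\Gamma_0$ generated by the support of $q$. Fix a representative of each coset of $\Gamma_0$, and put $s_x=e^{i\xi_0\cdot(x-x')}$, where $x'$ represents the coset of $x$. Then $((s_xs_yq(x-y)))$ generates the random walk $\{X_t\}$ with jump rates $|q|$. Its characteristic exponent $\psi(\cdot+\xi_0)$ has an integrable reciprocal. So the walk is transient, with Green function $e^{-i\xi_0\cdot(x-y)}\Sigma(x-y)$. This function vanishes when $x-y\notin\Gamma_0$, and hence equals $s_xs_y\Sigma(x-y)$. This proves (d).

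The rest is classical \cite{dyn80,dyn84,mr}. The strong Markov property gives (b) for the sequence of states of the walk, with $H^a=s_0s_a$. The measure $1_{\{X_t=0\}}\,dt\,d\mathbf{P}_0$ has mass $\Sigma(0)$. Normalize it, and let $l$ be the field of occupation times up to $t$. Dynkin's isomorphism for $\{s_xZ_x\}$ is then (a) with $H=\Sigma(0)$. Lemma \ref{easy} gives (c) with this weight. So $N(L)\leq\Sigma(0)$, and the choice $A=\emptyset$ shows equality. \hfill$\blacksquare$

\section{Examples}
When $\psi(0)=0$, the rows of $Q$ sum to zero, and (\ref{dd}) says exactly that $q(x)\geq0$ for all $x\neq0$.

\subsection{Membranes}
Let $\Delta$ be the generator of the rate one simple random walk, and let $\chi(\xi)=1-d^{-1}\sum_i\cos\xi_i$. Take $d\geq3$ and $Q=\Delta-\kappa\Delta^2$ with $\kappa>0$. Then $q$ is negative at graph distance two, so (\ref{dd}) fails, though its two sides differ by less than $2\kappa$. We have
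$$
\frac1\psi=\frac1\chi-\frac{\kappa}{1+\kappa\chi}.
$$
The second term is analytic, so \cite[Theorem 4.3.1]{ll} gives $\Sigma(x)=c|x|^{2-d}+O(|x|^{-d})$. By Theorem \ref{cost}, $N(L)\geq\exp(L^c)$ for large $L$.

The membrane model has $Q=-\Delta^2$. For $d\geq5$ its covariance satisfies $\Sigma(x)\sim c|x|^{4-d}$ \cite[Lemma 5.1]{sak}, and $q$ is again negative at distance two. The quantity $V(A)$ is the variance at $0$ of the field pinned on $A$. Hence no finite complex measure on sets represents all the pinned variances as masses of avoidance events.

\subsection{A fractionally integrated Ornstein-Uhlenbeck process}
Let $d=1$, $|a|<1$ and $0<\alpha<1/2$, and take
$$
\psi(\xi)=(1+a^2-2a\cos\xi)(2-2\cos\xi)^\alpha .
$$
This is the ARFIMA$(1,\alpha,0)$ process, for which $\Sigma(x)\sim c|x|^{2\alpha-1}$ \cite{hos}. Let $q_0$ be the function $q$ for $a=0$. It is summable, $q_0(0)<0$, and $q_0(x+1)/q_0(x)=(x-\alpha)/(x+1+\alpha)$ for $x\geq0$. For $x\geq1$ we have $q_0(x)>0$ and
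$$
\frac{q(x)}{(1+a^2)\,q_0(x)}=1-\frac{2a}{1+a^2}\cdot\frac{x^2+\alpha+\alpha^2}{x^2-(1+\alpha)^2}.
$$
The last fraction is negative at $x=1$, and is positive and decreasing for $x\geq2$. So each of (a), (b), (c) holds if and only if
$$
-\frac{\alpha(2+\alpha)}{1+\alpha+\alpha^2}\ \leq\ \frac{2a}{1+a^2}\ \leq\ \frac{(1-\alpha)(3+\alpha)}{4+\alpha+\alpha^2}.
$$
At $\alpha=0$ we recover the stationary version of Khare's Ornstein-Uhlenbeck example, where the identities hold for every $|a|<1$. If $|a|\geq1/2$, they fail for every $\alpha\in(0,1/2)$.

\subsection{Cyclical long memory}
The Gegenbauer process has $d=1$ and
$$
\psi(\xi)=(2-2\cos(\xi-\omega))^\alpha\,(2-2\cos(\xi+\omega))^\alpha,\qquad0<\omega<\pi,\quad0<\alpha<1/2 .
$$
Both factors have summable Fourier coefficients, and $\Sigma(x)=c|x|^{2\alpha-1}(\cos\omega x+o(1))$ \cite{gzw,chung}. If $\omega\neq\pi/2$, then (a), (b) and (c) all fail, by Lemmas \ref{freq}, \ref{blow} and \ref{easy}. If $\omega=\pi/2$, then $\psi(\xi)=(2+2\cos2\xi)^\alpha$ satisfies (\ref{dd}), and all three hold.

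\subsection{Summable covariances}
Let $\beta>d$, and let $e_1$ be the first unit vector. Put $p(0)=0$, $p(\pm e_1)=-1$, and $p(x)=|x|^{-\beta}$ elsewhere. Take $q=-\delta_0+\kappa p$ with $\kappa>0$ small, so that $\Sigma=\sum_{k\geq0}\kappa^kp^{*k}$. Write $\bar p=\sum_xp(x)$. By induction on $k$,
$$
|p^{*k}(x)|\leq C^k(1+|x|)^{-\beta},\qquad|x|^\beta p^{*k}(x)\to k\bar p^{\,k-1}.
$$
Hence $\Sigma(x)\sim\kappa(1-\kappa\bar p)^{-2}|x|^{-\beta}$. The matrix $Q$ is strictly diagonally dominant, so (a), (b) and (c) hold by \cite{khare}. But (d) fails, because exactly one edge of the triangle $\{0,e_1,3e_1\}$ is negative.

Thus Theorem \ref{main} does not extend to any $\beta>d$. Our argument does not cover $\beta=d$. It also leaves open the exact growth of $N(L)$, for which inclusion and exclusion gives the upper bound $3^{|\Lambda_L|}\Sigma(0)$.

\end{document}
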